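# A variational principle for deep Markov state models with physical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov models obtained by projecting a reversible process never overestimate its relaxation times. Deep Markov state models (MSMs) with fuzzy states and a nonnegative transition density are in general not projections. They are trained with either the likelihood or the VAMP-E score. Here we determine which of these losses keeps control of the timescales for equilibrium data. We prove that a maximum likelihood reversible deep MSM overestimates no relaxation time by more than a factor of 3, for every reversible process, lag time and number of states. The constant is sharp for local maxima. For deep MSMs with free landing densities the corresponding constant is 2, and it is sharp for global maxima. The VAMP-E score admits no such bound: for an irreducible jump process on twelve configurations, its unique optimum with eight states is disconnected.

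**Keywords:** Markov state model, variational principle, maximum likelihood, physical constraints, nonnegative factorization

## 1 Introduction

MSMs describe the slow kinetics of a complex system by transitions among a few states (Prinz et al., 2011). Much of their use rests on a one-sided error bound. When a reversible Koopman operator is projected onto a subspace, its leading eigenvalues can only decrease (Djurdjevac et al., 2012; Noé and Nüske, 2013). A slow process in the model therefore certifies one in the system. This variational principle led to the VAMP scores (Wu and Noé, 2020) and to VAMPnets (Mardt et al., 2018).

A projection onto fuzzy states may have negative transition probabilities. Wu et al. (2018) avoided this with deep MSMs, which are stochastic by construction. Mardt et al. (2019) added detailed balance, obtaining the reversible deep MSM (RevDMSM), and proposed to train it with either maximum likelihood (ML) or VAMP-E. Both papers report timescales or eigenvalues on the low side and regard this as expected. However, the projection argument does not apply to these models. Proposition 2 of Mardt et al. (2019) bounds the score of a model, but not its eigenvalues. Can a perfectly trained deep MSM invent a slow process that the system does not have?

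The closest mathematical work concerns nonnegative matrix factorization with the Kullback–Leibler loss. Its stationary points preserve row and column sums (Ho and Van Dooren, 2008), which here means that they preserve the equilibrium distribution. Finesso and Spreij (2006) interpreted its update rule as the matching of pair marginals in a lifted space, and Vanluyten et al. (2008) gave updates for a structured three-factor version. Kullback–Leibler aggregation of Markov chains has been studied for crisp partitions (Deng et al., 2011), and Fornace and Lindsey (2025) bound the error of specially constructed compressions. We know of no earlier bound on the relaxation times of a fuzzy ML model that holds regardless of the quality of the fit.

The **contributions** of this paper are:

1. We prove that ML training overestimates every relaxation time of a RevDMSM by at most a factor of 3. The underlying inequality is stable under imperfect optimization.
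2. We show that with two states the overestimate is at most one lag time.
3. We show that local maxima can approach the factor 3 and global maxima the factor 2. For the deep MSMs of Wu et al. (2018), 2 is the exact constant.
4. We show that VAMP-E training under the same constraints can produce an infinite relaxation time.

## 2 Theory

### 2.1 Reversible processes and relaxation times

Let $(X,Y)=(x_t,x_{t+\tau})$ be a transition of a stationary reversible Markov process on a standard Borel space. Its law $\mathbb P$ is symmetric, with marginals $\mu$. We use exact expectations under $\mathbb P$, which corresponds to unlimited equilibrium data. The Dirichlet form of the Koopman operator $\mathcal K_\tau$ is
$$\mathcal E(f)=\tfrac12\,\mathbb E\big[(f(X)-f(Y))^2\big]=\langle f,f-\mathcal K_\tau f\rangle_\mu .$$
The eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$ and relaxation times $t_j$ are given by
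$$1-\lambda_j=\inf_{\dim\mathcal F=j}\ \max_{f\in\mathcal F,\ \|f\|_\mu=1}\mathcal E(f),\qquad t_j=\frac{\tau}{1-\lambda_j}.\tag{1}$$
We take (1) as the definition if the spectrum is not discrete. For $0<\lambda_j<1$, the implied timescale $-\tau/\log\lambda_j$ differs from $t_j$ by less than $\tau$.

### 2.2 Deep MSMs

We write the transition law of a model as $k(x,y)\mu(dy)$. The memberships $\chi=(\chi_1,\dots,\chi_d)^T$ are nonnegative and sum to one. We allow all measurable $\chi$, which corresponds to networks of unlimited capacity.

A **RevDMSM** has
$$k(x,y)=\chi(x)^TS\,\chi(y)\,w(y),\qquad w=u^T\chi,$$
where $u$ and $S=S^T$ have nonnegative entries, $\mathbb Ew=1$, and $S\pi=\mathbf 1$ for $\pi=\mathbb E[w\chi]$. With $T_{ij}=S_{ij}\pi_j$ and $q_j=w\chi_j/\pi_j$, one step of the model is a Markov chain $X\to I\to J\to Y$ with path law
$$M(dx,i,j,dy)=\mu(dx)\,\chi_i(x)\,T_{ij}\,q_j(y)\,\mu(dy).\tag{2}$$
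We call the model *balanced* if $u=\mathbf 1$, the correct reweighting for equilibrium data. In terms of $F_{ij}=\pi_iS_{ij}\pi_j$, the balanced models form the convex set of pairs $(\chi,F)$ with $F=F^T\ge0$ and $F\mathbf 1=\mathbb E\chi$.

A **general deep MSM** (Wu et al., 2018) has $k(x,y)=\sum_i\chi_i(x)q_i(y)$, where the landing densities $q_i$ are arbitrary probability densities relative to $\mu$. Its path law is (2) with $J=I$. Every RevDMSM is also a general deep MSM, with landing densities $\sum_jT_{ij}q_j$.

For both classes we put
$$\hat{\mathcal E}(f)=\tfrac12\,\mathbb E_M\big[(f(X)-f(Y))^2\big].$$
For a RevDMSM, $\hat\lambda_j$ and $\hat t_j$ denote the eigenvalues and relaxation times of the model. The nonzero $\hat\lambda_j$ are the nonzero eigenvalues of its Koopman matrix $K=S\,\mathbb E[w\chi\chi^T]$.

### 2.3 Loss functions

The log-likelihood and the VAMP-E score are
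$$\ell(k)=\mathbb E\log k(X,Y),\qquad \mathcal R_E(k)=2\,\mathbb E\,k(X,Y)-\iint k^2\,d\mu\,d\mu .$$
Since $k(x,y)\le\sum_iq_i(y)$, Jensen's inequality gives $\ell\le\log d$.

A *global maximizer* maximizes $\ell$ over all $d$-state models of its class, with $u$ trainable. A *local maximizer* is a balanced RevDMSM that maximizes $\ell$ among balanced models with uniformly close $(\chi,F)$. For general deep MSMs, locality refers to the uniform norm for $\chi$ and the $L^1(\mu)$ norm for $q$.

## 3 Maximum likelihood deep MSMs obey a variational principle

The main result needs no spectral gap, no metastability and no assumption that the model fits well (see Appendices A.1 and A.2 for the proofs of this section).

**Proposition 1.** *Let $c=3$ for RevDMSMs and $c=2$ for general deep MSMs.*

*(a) Every global or local maximizer of the likelihood has $\mu$ as a stationary distribution and satisfies*
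$$\mathcal E(f)\le c\,\hat{\mathcal E}(f)\qquad\text{for all }f\in L^2(\mu).\tag{3}$$
*For a RevDMSM it follows that*
$$\hat t_j\le3\,t_j\qquad\text{for all }j\ge2.$$

*(b) Every model whose log-likelihood is within $\delta$ of the supremum over its class satisfies, for bounded $f$,*
$$\sqrt{\mathcal E(f)/c}\le\sqrt{\hat{\mathcal E}(f)}+(\sup f-\inf f)\sqrt{\delta/2}.$$

The constant counts the links in the chain $X\to I\to J\to Y$. At a maximum of the likelihood, each true transition can be routed through the hidden states so that every link has the same law as in the model. The increments of $f$ along the links are uncorrelated in the model, and at worst perfectly correlated in the data.

Inequality (3) also applies to transition path theory, which is one of the reasons for imposing nonnegativity. The reactive flux between two sets of configurations is the minimum of the Dirichlet form over functions equal to 0 on one set and 1 on the other. An ML RevDMSM thus carries at least a third of the true flux between any two sets.

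With two states the factor disappears.

**Proposition 2.** *Every global maximizer among two-state RevDMSMs satisfies $\hat t_2\le t_2+\tau$.*

## 4 Results

**Overview.** We analyze three finite systems, each with uniform $\mu$. The first two show that the constants in Proposition 1(a) cannot be lowered. The third shows that the likelihood cannot be replaced by VAMP-E. The proofs are in Appendices A.3–A.5.

**Local maxima of the likelihood approach the factor 3.** We start from a RevDMSM in which each link moves one unit left or right on a ring. The true process mostly makes the transitions in which all three moves agree.

**Proposition 3.** *For every $\varepsilon>0$ there are an irreducible reversible finite chain with $t_2\ge\tau/\varepsilon$ and a strict local maximizer among RevDMSMs with $\hat t_2\ge(3-\varepsilon)t_2$. The model remains locally optimal when $u$ is trained as well.*

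**Global maxima of the likelihood approach the factor 2.** Overestimation persists when the optimization is perfect and the spectrum is nonnegative. In the second system a configuration occupies many sites. A transition keeps one site and redraws the others, usually on its opposite side. The best use of the hidden states is to record the kept site, and the model then forgets the side.

**Proposition 4.** *For every $\varepsilon>0$ there are a number $d$ and an irreducible reversible finite chain, with nonnegative eigenvalues and $t_2\ge\tau/\varepsilon$, such that every $d$-state global maximizer in either class satisfies*
$$\mathcal E(\varphi)\ge(2-\varepsilon)\,\hat{\mathcal E}(\varphi)$$
*for an eigenfunction $\varphi$ belonging to $\lambda_2$. For the RevDMSM this implies $\hat t_2\ge(2-\varepsilon)t_2$.*

**The VAMP-E optimum can have an infinite relaxation time.** Consider a continuous-time jump process on the twelve vertices of two octahedra. It moves along each edge at rate $\frac14\log\frac52$. At rate $\log\frac{21}{20}$ it jumps to a vertex chosen uniformly from all twelve. We take $\tau=1$.

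**Proposition 5.** *This process has $t_2=21$. Among eight-state RevDMSMs, and also among eight-state general deep MSMs, exactly one transition law maximizes $\mathcal R_E$. It has no transitions between the two octahedra, so $\hat t_2=\infty$. Along every sequence of RevDMSMs whose scores tend to the maximum, $\hat t_2\to\infty$.*

For the same process, ML training gives $\hat t_2\le63$ by Proposition 1. VAMP-E training without the nonnegativity constraint returns the spectral truncation, which has $\hat t_2=21$. The failure therefore comes from combining this loss with this constraint.

## 5 Conclusion

Under nonnegativity constraints the two losses behave very differently. The VAMP-E score, although derived from a variational principle, can disconnect a well-connected system. The likelihood retains the principle up to a universal factor, so a relaxation time $\hat t$ of an ML RevDMSM certifies one of at least $\hat t/3$ in the system.

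Some questions remain open. If only global maximizers of the RevDMSM are admitted, we have located the best constant in $[2,3]$ but have not determined it. The chains in Propositions 3 and 4 are defined in discrete time, and diffusions may allow a smaller constant. Finally, our guarantee assumes equilibrium data and memberships trained at the lag time of interest. It does not cover biased starting distributions, or refitting $S$ and $u$ at a new lag time with $\chi$ frozen.

## Appendix

We write $D$ for relative entropy, $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### A.1 Proof of Proposition 1

Take a model with $\ell(k)>-\infty$ and let $\omega=\chi_i(x)T_{ij}q_j(y)$ be its path density. Define a law $Q$ by drawing $(X,Y)$ from $\mathbb P$ and then $(I,J)$ with probabilities $\omega/k$. Let $M'$ be the law of the Markov chain $X\to I\to J\to Y$ in which the pairs $(X,I)$, $(I,J)$ and $(J,Y)$ have the same laws as under $Q$. Its parameters carry a prime.

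The passage from $M$ to $M'$ is an expectation-maximization step (Dempster et al., 1977; Csiszár and Tusnády, 1984). The first lemma adapts the analysis of Finesso and Spreij (2006) to our models.

**Lemma 1.** *$M'$ is the path law of a model $k'$ of the same class, balanced in the reversible case, and*
$$\ell(k')-\ell(k)\ge D(M'\|M).$$
*At a global or local maximizer, $M'=M$.*

*Proof.* For a general deep MSM we have $J=I$ under $Q$, hence also under $M'$. For a RevDMSM the factor $w(y)$ cancels, leaving
$$Q(i,j\mid x,y)=\frac{\chi_i(x)S_{ij}\chi_j(y)}{\chi(x)^TS\chi(y)}.$$
Thus $Q$ is invariant under $(X,I,J,Y)\mapsto(Y,J,I,X)$. It follows that $F'_{ij}=Q(I=i,J=j)$ is symmetric and that
$$\chi'_i(x)=Q(I=i\mid X=x)=Q(J=i\mid Y=x).$$
So $(\chi',F')$ is a balanced model with path law $M'$.

For any model $\tilde k$ with path density $\tilde\omega$ we have $\tilde k/k\ge\mathbb E_Q[\tilde\omega/\omega\mid X,Y]$. Jensen's inequality gives
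$$\ell(\tilde k)-\ell(k)\ge\mathbb E_Q\log\frac{\tilde\chi_I(X)}{\chi_I(X)}+\mathbb E_Q\log\frac{\tilde T_{IJ}}{T_{IJ}}+\mathbb E_Q\log\frac{\tilde q_J(Y)}{q_J(Y)}.\tag{4}$$
For $\tilde k=k'$ the three terms are conditional relative entropies, and by the chain rule they sum to $D(M'\|M)$. This proves the inequality and the claim for global maximizers.

For a balanced local maximizer, apply (4) to $(1-\alpha)(\chi,F)+\alpha(\chi',F')$ with small $\alpha>0$. Only states with $\pi'_i>0$ contribute. For these, $\tilde T_{i\cdot}$ and $\tilde q_i$ are mixtures of the old and the primed quantities, and the primed ones have weight
$$\alpha_i=\frac{\alpha\pi_i'}{(1-\alpha)\pi_i+\alpha\pi_i'}>0.$$
By concavity of the logarithm, the right side of (4) is at least
$$\alpha\,\mathbb E\,D\big(\chi'(X)\|\chi(X)\big)+\sum_i\pi_i'\alpha_i\big[D(T'_{i\cdot}\|T_{i\cdot})+D(q_i'\|q_i)\big].$$
Local maximality forces every term to vanish, so $M'=M$. For a general deep MSM, interpolate $(\chi,q)$ linearly and argue in the same way with $\alpha_i=\alpha$. ∎

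The second lemma is in the spirit of comparison by paths (Diaconis and Saloff-Coste, 1993), with the paths supplied by $Q$.

**Lemma 2.** *The Dirichlet form $\mathcal E'$ of $k'$ satisfies $\mathcal E\le c\,\mathcal E'$.*

*Proof.* Put $g_1(i)=\mathbb E_Q[f(X)\mid I=i]$ and $g_2(j)=\mathbb E_Q[f(Y)\mid J=j]$. Then $f(X)-f(Y)=\xi_1+\xi_2+\xi_3$ with
$$\xi_1=f(X)-g_1(I),\qquad\xi_2=g_1(I)-g_2(J),\qquad\xi_3=g_2(J)-f(Y).$$
Each increment depends on one link, so its $L^2$ norm is the same under $Q$ and $M'$. Under $M'$ the Markov property gives $\mathbb E[\xi_1\mid I,J,Y]=0$ and $\mathbb E[\xi_3\mid X,I,J]=0$. The increments are therefore orthogonal, and
$$2\mathcal E'(f)=\|\xi_1\|^2+\|\xi_2\|^2+\|\xi_3\|^2.$$
Under $Q$ the pair $(X,Y)$ has law $\mathbb P$, so
$$2\mathcal E(f)\le\big(\|\xi_1\|+\|\xi_2\|+\|\xi_3\|\big)^2\le6\,\mathcal E'(f).$$
If $J=I$, then $\xi_2$ is a function of $I$ and is orthogonal to $\xi_1$ and $\xi_3$ under $Q$ as well. In that case
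$$2\mathcal E(f)\le\|\xi_2\|^2+\big(\|\xi_1\|+\|\xi_3\|\big)^2\le4\,\mathcal E'(f).\qquad∎$$

At a maximizer $M=M'$. Hence $Y$ has law $\mu$ under $M$, and (3) is Lemma 2. In the reversible case the model operator is self-adjoint on $L^2(\mu)$, so (1) gives $1-\lambda_j\le3(1-\hat\lambda_j)$. This proves (a).

For (b), Lemma 1 and the Hellinger bound on relative entropy give
$$\|\sqrt{\omega'}-\sqrt\omega\|_2^2\le D(M'\|M)\le\delta.$$
With $\Delta=f(x)-f(y)$, the triangle inequality yields
$$\sqrt{2\mathcal E'(f)}=\|\Delta\sqrt{\omega'}\|_2\le\|\Delta\sqrt\omega\|_2+\|\Delta\|_\infty\sqrt\delta=\sqrt{2\hat{\mathcal E}(f)}+\|\Delta\|_\infty\sqrt\delta.$$
Lemma 2 completes the proof. ∎

For a traditional crisp MSM and $f$ in the span of $\chi$, the increments $\xi_1$ and $\xi_3$ vanish. The argument then recovers the classical principle with constant 1.

### A.2 Proof of Proposition 2

By Lemma 1 we may take the model to be balanced. Write $\chi=\pi+\phi\cdot(1,-1)^T$ with $\mathbb E\phi=0$. From $S\pi=\mathbf 1$ we get $k=1+\beta\phi(x)\phi(y)$ for some real $\beta$. If $\hat\lambda_2\le0$, then $\hat t_2\le\tau$ and we are done. Otherwise $k=1+f(x)f(y)$ with $\mathbb Ef=0$ and $\mathbb Ef^2=\hat\lambda_2$.

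Let $b=\sup f$. Since $k\ge0$, the values of $f$ lie in $[-1/b,b]$. Name the two states $-1/b$ and $b$, and choose new memberships such that $\mathbb E[I\mid X]=f(X)$. Then $\mathbb EI=0$ and $\mathbb EI^2=1$, so $1$ and $I$ form an orthonormal basis for the new state distribution $\pi$. Consequently
$$\sum_i\frac{\chi_i(x)\chi_i(y)}{\pi_i}=1+f(x)f(y).$$
This model with diagonal $S$ is again a global maximizer. By Lemma 1, its law $Q$ has $J=I$ and $\mathbb E_Q[I\mid X]=f(X)$, and likewise for $Y$.

The numbers $I-f(X)$ and $I-f(Y)$ never have opposite signs. Therefore
$$2\mathcal E(f)\le\mathbb E_Q(I-f(X))^2+\mathbb E_Q(I-f(Y))^2=2(1-\hat\lambda_2).$$
Together with $\mathcal E(f)\ge(1-\lambda_2)\hat\lambda_2$, this gives $\hat t_2\le t_2+\tau$. ∎

### A.3 Proof of Proposition 3

**The model and the process.** Let $N=37$, $L\ge7$ and $0<\eta<1$. The hidden states are the sites $(v,a)\in\mathbb Z_L\times\mathbb Z_N$, where $v$ is called the level. Write
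$$(v,a)\nearrow(v+1,a+\beta)\qquad\text{for }\beta\in\mathcal B=\{0,1,3\},$$
and let $T$ be the simple random walk on the resulting 6-regular graph. A configuration $x=(v,a,b)\in\mathbb Z_L\times\mathbb Z_N^2$ has level $v$, lower site $x^-=(v-1,a)$ and upper site $x^+=(v+1,b)$. Give it membership $\frac12$ in each of these sites. With $d=LN$ and $S=dT$ this defines a balanced RevDMSM.

Under its path law $M$, the three level increments are independent random signs, independent of $X$. Let $\mathbb P_1$ be the law of $(X,Y)$ given that the signs agree. Write $x\sim y$ if $x^+\nearrow y^-$ or $y^+\nearrow x^-$. Since $L\ge7$, the signs agree exactly when the level changes by $\pm3$. Each pair $x\sim y$ is thus joined by exactly one path of the model, and
$$\mathbb P_1(x,y)=4\cdot1_{x\sim y}\,M(x,y).$$
The true process has pair law $\mathbb P(x,y)=(1-\eta)\mathbb P_1(x,y)+\eta M(x,y)$, which is symmetric with uniform marginals.

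**Timescales.** On functions of the level, the model and the process have eigenvalues
$$\cos^3\theta\qquad\text{and}\qquad(1-\eta)\cos3\theta+\eta\cos^3\theta,\qquad\theta\in\tfrac{2\pi}{L}\mathbb Z .$$
The second expression equals 1 only at $\theta=0$ modulo $2\pi$, and it expands there as $1-(9-6\eta)\theta^2/2+O(\theta^4)$.

Suppose that $f$ has mean zero on each level. The Koopman operator of $\mathbb P_1$ maps $f$ to the sum of a function of $x^+$ and a function of $x^-$. These are orthogonal, and each has norm at most $\frac12\|f\|$. The remaining eigenvalues of the process are therefore at most $(1-\eta)/\sqrt2+\eta<1$. As $L\to\infty$ we obtain $t_2\to\infty$ and $\liminf\hat t_2/t_2\ge3-2\eta$.

**Local maximality.** By Gibbs' inequality, the model maximizes the part of $\ell$ that comes from $\eta M$. It remains to treat the part from $\mathbb P_1$. With $\nu_i=q_i\mu$, this is, up to constants,
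$$\ell_1=\mathbb E_{\mathbb P_1}\log\sum_{ij}\nu_i(X)F_{ij}\nu_j(Y).$$
We show that the model is a strict local maximum even when $F$ and the $\nu_i$ range independently over probability simplices. At the model,
$$\frac{\partial\ell_1}{\partial F_{ij}}=4\sum_{x\sim y}\nu_i(x)\nu_j(y),\qquad\frac{\partial\ell_1}{\partial\nu_i(x)}=\frac8d\,M(x\sim Y\mid I=i).$$
For the positive coordinates these derivatives equal $1$ and $2/d$, respectively. We check that they are strictly smaller for the zero coordinates. Note that a configuration drawn from $\nu_j$ has the site $j$ and a second site with a uniform label.

If $F_{ij}=0$, the relation $x\sim y$ must involve a uniform label. The derivative is then at most $4\cdot6/N<1$.

If $\nu_i(x)=0$, the event $x\sim Y$ occurs through the uniform label of $Y$ with probability at most $3/N$. Otherwise it requires $x^+\nearrow J=Y^-$ or $Y^+=J\nearrow x^-$. The level of $i$ permits at most one of these alternatives. At most two of the six neighbors of $i$ qualify as $J$, because $i\ne x^\pm$ and $\mathcal B$ is neither a nonzero translate of itself nor a translate of $-\mathcal B$. Hence
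$$M(x\sim Y\mid I=i)\le\tfrac26\cdot\tfrac12+\tfrac3{37}<\tfrac14 .$$

By continuity of the derivatives, near the model $\ell_1$ strictly increases when mass is moved from the zero coordinates to a positive coordinate of the same simplex. On the face where all zero coordinates vanish, uniqueness of paths makes $\ell_1$ a positive combination of the logarithms of the remaining coordinates. It is strictly concave there and stationary at the model. The model is therefore a strict local maximizer.

Finally, the update of Lemma 1 fixes the model and is continuous near it. It maps any nearby model with free $u$ to a nearby balanced model whose likelihood is at least as large. So the model remains locally optimal when $u$ is trained. ∎

### A.4 Proof of Proposition 4

Global maximizers exist on a finite space. Indeed, $\ell$ is upper semicontinuous on the compact set of parameters $(\chi,q)$, or $(F,q)$ for balanced models, and balanced models suffice by Lemma 1.

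**The process.** Fix $L\ge3$ and $0<\eta<\frac12$. For integers $n$ and $N$, put
$$G=\mathbb Z_L\times\mathbb Z_{n+1},\qquad R=\{0,1\}\times\{1,\dots,n\}\subset G,\qquad V=G\times R\times\{1,\dots,N\},$$
and let $d=|V|$ and $m=4n$. A configuration consists of a position $v\in G$ and labels $a_{r,s}\in\{1,\dots,N\}$ for $r\in R$ and $s\in\{0,1\}$. It occupies the $m$ distinct sites $(v+sr,\,r,\,a_{r,s})\in V$.

Define a pair law $\mathbb P_0$ as follows. Draw $Z=(z,r,b)$ uniformly from $V$, and draw fair bits $s,s'$ that are equal with probability $\eta$. Give $X$ the position $z-sr$ and the label $a_{r,s}=b$. Give $Y$ the position $z-s'r$ and the label $a_{r,s'}=b$. All other labels are independent and uniform. Then $X$ is uniform, and given $X$, the site $Z$ is uniform among its $m$ sites. The true process stays put with probability $1/(n+1)$ and otherwise follows $\mathbb P_0$.

The Koopman operator of $\mathbb P_0$ has three orthogonal invariant subspaces.

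1. On functions of the position, its eigenvalues are $\eta+(1-\eta)\sigma\cos^2(\pi j/L)$ with $j\in\mathbb Z_L$ and $\sigma\in\{1,-1/n\}$.
2. On sums $\sum_{r,s}\phi_{r,s}(v,a_{r,s})$ whose terms have mean zero in the label, its norm is at most $1/m$, since a given label is kept with probability $1/m$.
3. On the remaining functions it vanishes, since all labels but one are redrawn.

Its eigenvalues are thus at least $-1/n$, and those of the true process are nonnegative. The function $\varphi=\sqrt2\cos(2\pi v_1/L)$ is a normalized slowest eigenfunction, with
$$\mathcal E(\varphi)=1-\lambda_2=\tfrac n{n+1}(1-\eta)\sin^2(\pi/L).\tag{5}$$

**A reference model.** Let $k_0$ be the balanced RevDMSM with state set $V$, membership $1/m$ in each occupied site, and $S=d\cdot\mathrm{Id}$. Its pair law is $\mathbb P_0$ with $\eta$ replaced by $\frac12$. Its Dirichlet form at $\varphi$ is therefore $\frac12\sin^2(\pi/L)$. Moreover, $k_0(x,y)$ is $d/m^2$ times the number of common sites of $x$ and $y$.

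Let $k$ be a global maximizer in either class, regarded as a general deep MSM. We show that its pair law approaches that of $k_0$. From $\ell(k)\ge\ell(k_0)$ and $\mathbb E\log k(X,X)\le\log d$ we get
$$\mathbb E_{\mathbb P_0}\log k\ge\log\frac d{m^2}-\frac{\log m}n.\tag{6}$$

**An upper bound on the likelihood.** Form $Q$ and $M'$ as in A.1, with $\mathbb P_0$ in place of $\mathbb P$. The state $I$ is drawn from $(X,Y)$ alone. All entropies below refer to the resulting joint law with $Z$. Put
$$\kappa=D(M'\|M),\qquad h=\mathsf H(Z\mid I),\qquad W=\mathsf I(I;X,Y\mid Z).$$
Averaging $\log k=\log\chi_I(X)+\log q_I(Y)-\log Q(I\mid X,Y)$ gives
$$\mathbb E_{\mathbb P_0}\log k+\kappa=\mathsf I(I;X)+\mathsf I(I;Y)-\mathsf I(I;X,Y).\tag{7}$$
Since $\mathsf I(I;Z)=\log d-h$, the chain rule yields
$$\begin{aligned}\mathsf I(I;X)&=\log d-h+\mathsf I(I;X\mid Z)-\log m+\mathsf H(Z\mid X,I),\\ \mathsf I(I;X,Y)&=\log d-h+W,\end{aligned}\tag{8}$$
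and the first identity also holds for $Y$. As $I$ takes at most $d$ values, the second implies $W\le h$.

We need the following hypercontractivity inequality in information form (compare Nair, 2014):
$$\mathsf I(I;X\mid Z)+\mathsf I(I;Y\mid Z)\le(2-\eta)W.\tag{9}$$
To prove it, generate the bits by first drawing $B\in\{0,1\}$, with $B=1$ having probability $2\eta$. Let $s,s'$ be independent if $B=1$ and opposite if $B=0$. Put $W_e=\mathsf I(I;X,Y\mid Z,B=e)$. Mutual information is concave in the input law, and the bits are opposite with total probability $1-\eta$. Hence
$$W\ge(1-2\eta)W_0+2\eta W_1,\qquad W\ge(1-\eta)W_0 .$$
The variable $B$ is independent of $(X,Z)$ and of $(Y,Z)$, so conditioning on it cannot decrease the left side of (9). Given $B=0$, the two terms sum to at most $2W_0$. Given $B=1$, they sum to at most $W_1$, because $X$ and $Y$ are then independent given $Z$. The left side of (9) is therefore at most
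$$2(1-2\eta)W_0+2\eta W_1\le W+\frac{1-2\eta}{1-\eta}W\le(2-\eta)W,$$
as claimed. Combining (6)–(9) with $W\le h$, we find
$$\kappa+\eta h\le\frac{\log m}n+\mathsf H(Z\mid X,I)+\mathsf H(Z\mid Y,I).\tag{10}$$

**The hidden state identifies the kept site.** The last two terms of (10) are each at most $\log m$, so $h$ is bounded independently of $N$. Let $V_i$ be the set of sites whose probability of being $Z$, given $I=i$, is at least $N^{-1/2}$. Then $|V_i|\le\sqrt N$, and Markov's inequality gives $Q(Z\notin V_I)\le2h/\log N$.

Let $E$ be the event that a site of $X$ other than $Z$ lies in $V_I$. If $X$ and $I$ were independent given $Z$, the probability of $E$ would be at most $m/\sqrt N$. The relative entropy of the actual law from that one is $\mathsf I(I;X\mid Z)\le h$. For $N>m^2$, the data processing inequality gives
$$Q(E)\le\frac{h+\log2}{\log(\sqrt N/m)}.$$
So, with probability tending to one as $N\to\infty$, the site $Z$ is the only site of $X$ in $V_I$. Fano's inequality with $m$ candidates shows that $\mathsf H(Z\mid X,I)\to0$, uniformly over the maximizers. The same holds for $Y$. By (10), both $\kappa$ and $h$ tend to zero when first $N\to\infty$ and then $n\to\infty$.

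**Conclusion.** Both $\mathsf I(I;X\mid Z)$ and $\mathsf I(Z;X\mid I)$ are at most $h$. Apply Pinsker's inequality twice, passing through the law of $X$ given $(I,Z)$. This bounds the mean total variation distance between the laws of $X$ given $I$ and of $X$ given $Z$ by $\sqrt{2h}$. The same holds for $Y$.

Now $M'$ draws $X$ and $Y$ independently given $I$, while $k_0$ draws them independently given $Z$. The pair laws of $k$ and $k_0$ therefore differ in total variation by at most $\sqrt{\kappa/2}+2\sqrt{2h}$. Hence $\hat{\mathcal E}(\varphi)\to\frac12\sin^2(\pi/L)$, and (5) gives
$$\mathcal E(\varphi)/\hat{\mathcal E}(\varphi)\to2(1-\eta).$$
Choose $\eta$ small and $L$ large. For a RevDMSM, the claim on timescales follows from $1-\hat\lambda_2\le\hat{\mathcal E}(\varphi)$. ∎

### A.5 Proof of Proposition 5

Let $A$ be the permutation matrix that exchanges antipodal vertices in each octahedron. We use four orthogonal projections:

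- $U$, onto the constants;
- $\Pi_0$, onto the functions that are constant on each octahedron (rank 2);
- $\Pi_1=\frac12(\mathrm{Id}-A)$ (rank 6);
- $\Pi_2=\mathrm{Id}-\Pi_0-\Pi_1$ (rank 4).

Then $A=\Pi_0-\Pi_1+\Pi_2$, and the graph Laplacian is $4\Pi_1+6\Pi_2$. The transition matrix $P$ of the process thus satisfies
$$21P=U+20\,\Pi_0+8\,\Pi_1+8\sqrt{2/5}\;\Pi_2 .$$
In particular $\lambda_2=20/21$. Put
$$C=P+\frac{A-U}{21}=\Pi_0+\tfrac13\Pi_1+\frac{1+8\sqrt{2/5}}{21}\,\Pi_2,$$
and note that the last coefficient is smaller than $\frac13$.

The transition matrix $\hat P$ of an eight-state model in either class is stochastic and has rank at most 8. Since $\mu$ is uniform, $\mathcal R_E=\|P\|_F^2-\|P-\hat P\|_F^2$. The row sums give $\langle U,\hat P\rangle_F=1$, and so
$$\|P-\hat P\|_F^2=\|C-\hat P\|_F^2+\tfrac2{21}\langle A,\hat P\rangle_F+\text{const}.$$
By the Eckart–Young theorem, the first term has the unique minimizer $\hat P_0=\Pi_0+\frac13\Pi_1$ among matrices of rank at most 8. The entries of $\hat P_0$ are $\frac13$ on the diagonal, $\frac16$ on edges and zero elsewhere. The second term is nonnegative and vanishes at $\hat P_0$. Hence $\hat P_0$ is the unique optimum among all stochastic matrices of rank at most 8.

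To see that $\hat P_0$ is a RevDMSM, identify the vertices of the two octahedra with the two-element subsets of $\{1,2,3,4\}$ and of $\{5,6,7,8\}$, antipodal vertices being complementary. Take $\chi_i(x)=\frac12 1_{i\in x}$, $S=8\cdot\mathrm{Id}$ and $u=\mathbf 1$. The transition probabilities are then $|x\cap y|/6$, which are the entries of $\hat P_0$.

The eigenvalue 1 of $\hat P_0$ is double, so $\hat t_2=\infty$. Stochastic matrices of rank at most 8 form a compact set, so the transition matrices of any maximizing sequence converge to $\hat P_0$. Their second eigenvalues therefore tend to 1. ∎
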